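\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Interacting pairs of sites that bounded windows cannot identify in Ising models with a unique Gibbs measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-field Ising models on a countable set, observed through windows of at most $k$ sites. For every $k\ge2$ and $r>1$ we construct a family of potentials with $\sup_i\sum_j|J(i,j)|\le r$, each having a unique Gibbs measure. These measures have exactly the same marginals on all windows, while the interacting pairs inside a fixed infinite set range over all graphs. The potentials take both signs and have infinite interaction neighborhoods. The constant $1$ of Dobrushin's condition is sharp: for $r<1$, windows of a size depending only on $r$ determine the potential among those satisfying the same bound. The case $r=1$ is left open.
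\end{abstract}

\section{Introduction}

In this article we ask how small the observed windows, and how strong the interaction, can be if the interacting pairs of an Ising model on a countable set are to be identified. \citet{GOT} proposed an estimator of the sites interacting with a site $i$, based on independent realizations seen through a finite window $F_i$. They bounded its error under Dobrushin's condition
\[
r=\sup_i\sum_j|J(i,j)|<1 .
\]
Their bound has one term that is exponential in $|F_i|$ and another that measures the interaction left outside the windows. One would like to keep the windows bounded, perhaps by combining many of them. One would also like to replace Dobrushin's condition by its best known consequence, uniqueness of the Gibbs measure.

Our main result shows that these two improvements cannot be made together. For every $r>1$ and every $k$ there are potentials with different interacting pairs, each with a unique Gibbs measure, whose marginals agree exactly on every set of at most $k$ sites. In fact one system of marginals is compatible with every graph on an infinite set of sites. We also prove that for $r<1$ windows of bounded size do determine the potential. So the threshold for identification from bounded windows is Dobrushin's constant, and uniqueness is not the property that matters.

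The construction goes as follows. The effect of a small change in one coupling can be cancelled by a many-body weight. We produce this weight with a finite block of auxiliary spins. The spins of the block carry out a private multiparty computation, so that a small window cannot tell which weight is being applied. The block learns which weight to apply from many small changes in other couplings. These changes are cancelled by a second, larger block, and so on. The Gibbs measure is unique because each block takes its instructions from the potential, whatever the boundary condition.

The proof rests on two results about finite models. Theorem \ref{teo:chain} simulates a spin with many neighbors, for any $r>1$, with polynomially many sites and an exponentially small error. Theorem \ref{teo:conceal} produces a many-body weight from pair interactions in such a way that $k$ auxiliary sites reveal essentially no more than $k$ original ones.

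We now comment on related work. On a finite set, the pair marginals determine the potential, because the symmetrized relative entropy of two Ising models equals $\sum_{\{i,j\}}(J-J')(i,j)\,(\E x_ix_j-\E'x_ix_j)$. The same conclusion holds for translation invariant lattice models \citep{GR}, and for fluids it is Henderson's theorem \citep{Hend,FHJ}. Our example shows that this principle fails on a general countable set, even with uniqueness and with marginals of any fixed order. The obstructions of \citet{Mont} and \citet{BGS} to inverting pair marginals are computational, whereas here the marginals coincide. For models of bounded degree, windows of bounded size suffice \citep{BMS}.

The closest recent work is by \citet{Jay}. They recover the couplings of a finite model to accuracy $\varepsilon$ from moments of order $O(r+\log(1/\varepsilon))$, and they ask about lower bounds. Proposition \ref{prop:upper} follows their idea of replacing the exponential in interaction screening \citep{VMLC} by a polynomial. We use a Pad\'e approximant, which gives the rate attained by our example.

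Several tools are borrowed. The private protocol is that of \citet{BGW}. Using such protocols to defeat local inspection goes back to \citet{ISW} and \citet{IKOS}; \citet{Col} combine them with quantum Hamiltonians. Encoding circuits by quadratic penalties is standard \citep{Ros,DC}. Gadgets whose terminals are almost independent given a phase appear in \citet{Sly}.

Section \ref{sec:results} contains the definitions and the statements. Section \ref{sec:proofs} contains the proofs.

\section{Notation, definitions, and main results}\label{sec:results}

Let $S$ be a countable set. For $x\in\{-1,1\}^S$ and $A\subset S$, we write $x(A)$ for the restriction of $x$ to $A$. For finite $A$ we put $x_A=\prod_{i\in A}x_i$. A function or a measure is \emph{even} if it is invariant under $x\mapsto-x$. Distances between laws are in total variation.

\begin{defin}
A potential is a symmetric function $J:S\times S\to\mathbb R$ that vanishes on the diagonal and has finite \emph{width} $\sup_i|J|_i$, where $|J|_i=\sum_j|J(i,j)|$ is the \emph{load} of $i$. The pair $\{i,j\}$ \emph{interacts} if $J(i,j)\ne0$. A Gibbs measure for $J$ is a law under which, for every $i$, the conditional mean of $x_i$ given the other spins is $\tanh h_i(x)$, where $h_i(x)=\sum_jJ(i,j)x_j$.
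\end{defin}

These are the laws of the Ising models of \citet{GOT}. Gibbs measures exist, and their conditional laws on finite sets are given by the usual Boltzmann formula \citep[Chapters 1 and 4]{Geo}. If $S$ is finite, the only Gibbs measure is proportional to $e^{H_J}$, where $H_J(x)=\sum_{\{i,j\}}J(i,j)x_ix_j$.

From now on $k\ge2$ is an integer.

\begin{defin}
Two laws on $\{-1,1\}^S$ are \emph{$k$-indistinguishable} if they have the same marginal on every set of at most $k$ sites. Equivalently, they give the same mean to $x_A$ whenever $|A|\le k$.
\end{defin}

We first record how large a coupling could possibly be hidden.

\begin{prop}\label{prop:upper}
Let $J$ and $J'$ have width at most $r$. If a Gibbs measure for $J$ and a Gibbs measure for $J'$ are $k$-indistinguishable, then
\[
\sup_{i,j}|J(i,j)-J'(i,j)|\le\frac{4e^{6r}r^{2k-3}}{(2k-4)!}.
\]
\end{prop}

Here is the main result.

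\begin{theo}\label{teo:main}
Let $r>1$ and $k\ge2$. There are a countable set $S$, an infinite subset $V=\{v_1,v_2,\dots\}$ and, for every graph $\Gamma$ with vertex set $V$, a potential $J_\Gamma$ on $S$ of width at most $r$, such that the following hold.
\begin{enumerate}
\item Each $J_\Gamma$ has exactly one Gibbs measure $\mu_\Gamma$.
\item The interacting pairs of $J_\Gamma$ contained in $V$ are exactly the edges of $\Gamma$.
\item Any two of the measures $\mu_\Gamma$ are $k$-indistinguishable.
\item If $\{v_1,v_2\}$ is an edge of $\Gamma$, then $J_\Gamma(v_1,v_2)\ge(c/k)^{2k+2}$, where $c>0$ depends only on $r$.
\end{enumerate}
\end{theo}

Suppose that any number of independent realizations are observed, each through a window of at most $k$ sites, and that the windows may be chosen adaptively. The law of the data is then the same for all $\Gamma$. Hence any rule for deciding whether a given pair in $V$ interacts is wrong with probability at least $1/2$ for some $\Gamma$.

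Item 4 matches Proposition \ref{prop:upper}. For fixed $r>1$, the largest difference of couplings compatible with $k$-indistinguishability is
\[
\exp\bigl(-2k\log k+O(k)\bigr),
\]
whether or not the Gibbs measures are required to be unique.

The next theorem shows that the constant $1$ in Theorem \ref{teo:main} cannot be lowered.

\begin{theo}\label{teo:dob}
Let $J$ and $J'$ have width at most $r<1$, and let $\E$ and $\E'$ denote expectation under their Gibbs measures. If
\begin{equation}\label{eq:k}
144\sum_{d\ge k-1}\frac{(d+2)^2(2r)^d}{d!}\le(1-r)^3,
\end{equation}
then
\[
\sup_{i,j}|J(i,j)-J'(i,j)|\le72e^2\sup_{|A|\le k}|\E x_A-\E'x_A|.
\]
In particular, $J=J'$ if the two measures are $k$-indistinguishable.
\end{theo}

Condition \eqref{eq:k} holds with $k=2$ for small $r$. As $r\uparrow1$, it holds for some $k=O\bigl(\log\frac1{1-r}/\log\log\frac1{1-r}\bigr)$.

We turn to the two ingredients of Theorem \ref{teo:main}. For positive functions $f$ and $g$ on a finite set, write $f\simeq_\epsilon g$ if $|\log(f/g)-a|\le\epsilon$ everywhere for some constant $a$.

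\begin{defin}
An \emph{extension} of a finite set $F$ is a finite set $U$ disjoint from $F$, together with a potential $K$ on $F\cup U$ that vanishes on $F\times F$. For $x\in\{-1,1\}^F$ we put
\[
Z_K(x)=\sum_{y\in\{-1,1\}^U}e^{H_K(x,y)},\qquad q_K(y\mid x)=\frac{e^{H_K(x,y)}}{Z_K(x)}.
\]
\end{defin}

The first ingredient replaces one spin of arbitrary load by many spins of load close to $1$.

\begin{theo}\label{teo:chain}
For every $\rho>1$ there is $\Lambda\ge1$ such that the following holds for all sufficiently large integers $L$. If $|F|\le L$ and $w\in[-1,1]^F$, then $F$ has an extension $(U,K)$ with $|U|\le L^{11}$,
\[
|K|_j\le\Lambda|w_j|\quad(j\in F),\qquad |K|_i\le\rho+1/L\quad(i\in U),
\]
and $Z_K(x)\simeq_{e^{-L}}\cosh\bigl(\sum_jw_jx_j\bigr)$.
\end{theo}

The second ingredient concerns weights that can be computed from noisy copies of the spins.

\begin{defin}
A \emph{readout} of a finite set $F$ is a finite set $T$ of \emph{leaves}, with a map $\pi:T\to F$ and weights $w_t\in(0,1]$. Its cost at $i$ is $\cost(i)=\sum_{\pi(t)=i}w_t$. For $x\in\{-1,1\}^F$, let $P_x$ be the law of $\tau\in\{-1,1\}^T$ proportional to $\exp(\sum_tw_tx_{\pi(t)}\tau_t)$, and let $\E_x$ be its expectation. A positive even function $G(\tau)$ \emph{represents} the function $W(x)$ if
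\[
\E_x[G\mid\tau(B)]=W(x)\qquad\text{for all $x$ and all $B\subset T$ with $|B|\le k$.}
\]
\end{defin}

A represented function is positive and even. Sums of functions represented on one readout are represented on that readout. Products are represented on the disjoint union of the readouts, since $P_x$ is a product measure.

\begin{theo}\label{teo:conceal}
Let $\rho$ and $\Lambda$ be as in Theorem \ref{teo:chain}. There is $C=C(\rho,k)$ such that the following holds for $M\ge C$ and $e^{-M}\le\epsilon\le1$. Let $G$ represent $W$ on a readout $T$ of $F$ with $|T|\ge2k+1$. Suppose that a Boolean circuit with at most $M$ inputs and gates computes a function $f(\tau,\omega)\in\{0,1\}$, where $\omega$ is a string of bits, and that
\[
\#\{\omega:f(\tau,\omega)=1\}\simeq_\epsilon G(\tau).
\]
Then $F$ has an extension $(U,K)$ with $|U|\le M^C$ and the following properties.
\begin{enumerate}
\item[(a)] $|K|_i\le\Lambda\cost(i)$ for $i\in F$, and $|K|_i\le\rho+1/M$ for $i\in U$.
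\item[(b)] $Z_K\simeq_{C\epsilon}W$.
\item[(c)] For every $B\subset U$ with $|B|\le k$ there is $B^*\subset F$ with $|B^*|\le|B|$ such that, for all $x$, the law of $y(B)$ under $q_K(\cdot\mid x)$ is within $C\epsilon$ of a law depending only on $x(B^*)$.
\end{enumerate}
\end{theo}

\begin{rem}
The potentials of Theorem \ref{teo:main} take both signs, and each site interacts with infinitely many others. Theorem \ref{teo:dob} uses all windows of size $k$; it is a statement about identifiability and stability, not a finite-sample bound. We do not settle the case $r=1$, nor whether $k$ must diverge as $r\uparrow1$.
\end{rem}

\section{Proof of the results}\label{sec:proofs}

\subsection*{Proof of Proposition \ref{prop:upper}}

Put $n=k-2$ and consider the Pad\'e polynomial
\[
P(h)=\frac1{(2n)!}\int_0^\infty t^n(t+2h)^ne^{-t}\,dt .
\]
It has degree $n$, and $P(h)\ge1$ for $h\ge0$. Define an even function $a$ and an odd function $b$ by $e^{-h}P(h)=a(h)-b(h)$. The substitution $s=t+h$ gives
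\[
e^{-h}P(h)=\frac1{(2n)!}\int_h^\infty(s^2-h^2)^ne^{-s}ds,\qquad
b(h)=\frac1{2\,(2n)!}\int_{-h}^h(s^2-h^2)^ne^{-s}ds .
\]
On $[-r,r]$ we therefore have $|b|\le\eta:=e^rr^{2n+1}/(2n)!$ and $a\ge e^{-r}-\eta$. The bound to be proved is $4e^{5r}\eta$. It exceeds $2r$ if $\eta>e^{-r}/2$, so we may assume that $a\ge e^{-r}/2$.

Fix $i$. Let $h$ and $h'$ be the fields at $i$ for $J$ and $J'$, and put $g=h'-h$. The functions $g^2$ and $x_iP(-x_ih)g$ are absolutely convergent sums of monomials in at most $k$ sites. Each has the same mean under the two measures. Averaging the second one over $x_i$ gives
\[
\E\Bigl[\frac{g\,b(h)}{\cosh h}\Bigr]=\E'\Bigl[\frac{a(h)\,g\sinh g+b(h)\,g\cosh g}{\cosh h'}\Bigr].
\]
Since $g\sinh g\ge g^2$ and $|g|\le2r$, it follows that
\[
\frac{e^{-r}}{2\cosh r}\,\E g^2\le\eta\,(1+\cosh2r)\,(\E g^2)^{1/2}.
\]
Thus $(\E g^2)^{1/2}\le4\eta e^r\cosh^3r$. Conditioning on all spins but $x_j$ shows that $(\E g^2)^{1/2}\ge|J(i,j)-J'(i,j)|/\cosh r$. The result follows. \qed

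\subsection*{Proof of Theorem \ref{teo:main}}

We start with a supply of represented functions.

\begin{lem}\label{lem:mask}
Consider the readout of $F$ with $2k+1$ leaves of weight $w$ at every site, and put $\theta=\tanh w$.
\begin{enumerate}
\item[(a)] The function $1+\sum_Ac_Ax_A$, where the sets $A$ have even size, is represented if $\sum_A|c_A|\theta^{-(2k+1)|A|}<1$.
\item[(b)] For $i\ne j$, the function $1-t\,x_ix_j$ is represented if $|t|(2k+1)\theta^{-(2k+2)}<1$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le m\le k$, take the multilinear extension of the majority function of $2m+1$ signs. Let $\phi_{i,m}$ be its value at the numbers $\tau_t/\theta$, where $t$ runs over the first $2m+1$ leaves of $i$. This function of $\tau$ is odd. It is bounded by $\theta^{-(2m+1)}$, because $\frac12|1+v|+\frac12|1-v|=|v|$ for $|v|\ge1$.

Conditioning on $\tau(B)$ under $P_x$ replaces $\tau_t/\theta$ by $x_i$ for each leaf $t\notin B$ of $i$. If $B$ contains at most $m$ leaves of $i$, a majority of the arguments become $x_i$. Hence
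\[
\E_x[\phi_{i,m}\mid\tau(B)]=x_i .
\]
For (a), take $G=1+\sum_Ac_A\prod_{i\in A}\phi_{i,k}$.

For (b) we use the combination formula of \citet{Smo}. With $\phi_{i,-1}=\phi_{j,-1}=0$, put
\begin{align*}
\Phi&=\sum_{m+m'\le k}(\phi_{i,m}-\phi_{i,m-1})(\phi_{j,m'}-\phi_{j,m'-1})\\
&=\sum_{m+m'=k}\phi_{i,m}\phi_{j,m'}-\sum_{m+m'=k-1}\phi_{i,m}\phi_{j,m'} .
\end{align*}
The second line gives $|\Phi|\le(2k+1)\theta^{-(2k+2)}$. Suppose that $B$ contains $p$ leaves of $i$ and $q$ leaves of $j$, with $p+q\le k$. In the first line, the terms with $m>p$ or $m'>q$ have conditional mean zero. The remaining terms add up to $\phi_{i,p}\phi_{j,q}$, whose conditional mean is $x_ix_j$. So $G=1-t\Phi$ works.
\end{proof}

Put $\rho=(1+r)/2$, let $\Lambda$ be given by Theorem \ref{teo:chain}, and set
\[
w_0=\frac1{2\Lambda(2k+1)},\qquad\theta_0=\tanh w_0,\qquad\beta=\tfrac12\theta_0^{(2k+1)(2k+2)},\qquad\delta=\tfrac12\beta^2 .
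\]
A group of $2k+1$ leaves of weight $w_0$ contributes $1/2$ to $\Lambda\cost$.

\paragraph{The stages.} Let $E_n$ be the set of pairs in $\{v_1,\dots,v_n\}$. We identify a graph on these vertices with $\sigma\in\{-1,1\}^{E_n}$, where $\sigma_e=1$ means that $e$ is an edge.

Stage $n\ge2$ consists of a finite set $S_n$ with $S_n\cap V=\{v_1,\dots,v_n\}$, a subset $Y_n\subset S_n$, and a readout $T_n$ of $S_n$ with cost function $\cost_n$. For each $\sigma$ it also contains a potential $J_n^\sigma$ on $S_n$, whose interacting pairs in $V$ are the edges of $\sigma$, and a function $R_n^\sigma$ represented on $T_n$. We require the following.
\begin{enumerate}
\item[(A1)] The laws $\nu_n^\sigma\propto R_n^\sigma e^{H_{J_n^\sigma}}$ are pairwise $k$-indistinguishable.
\item[(A2)] $|J_n^\sigma|_i+\Lambda\cost_n(i)<r$ for all $i$ and $\sigma$.
\item[(A3)] $\sum_{i\in S_n\setminus Y_n}\cost_n(i)\le2^{-n}$.
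\end{enumerate}
Consecutive stages are related as follows. Here $\sigma\in\{-1,1\}^{E_{n+1}}$, and $\sigma'$ is its restriction to $E_n$.
\begin{enumerate}
\item[(B1)] $S_n\subset S_{n+1}\setminus Y_{n+1}$, the potential $J_{n+1}^\sigma$ agrees with $J_n^{\sigma'}$ on $S_n\times S_n$, and
\[
\sum_{i\in S_n\setminus Y_n}\ \sum_{j\in S_{n+1}\setminus S_n}|J_{n+1}^\sigma(i,j)|\le(\Lambda+1)2^{-n}.
\]
\item[(B2)] Under the Gibbs measure of $J_{n+1}^\sigma$, the conditional law of $x(S_n)$ given any value of $x(Y_{n+1})$ is within $2^{-n}$ of $\nu_n^{\sigma'}$.
\end{enumerate}

\paragraph{Passage to the limit.} Suppose that all stages have been constructed, and let $S=\bigcup_nS_n$. Given $\Gamma$, let $\sigma(n)$ be its restriction to $\{v_1,\dots,v_n\}$. By (B1), the potentials $J_n^{\sigma(n)}$ are restrictions of one potential $J_\Gamma$. It has width at most $r$ by (A2), and it satisfies item 2.

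Put $D=S_{n+1}\setminus Y_{n+1}$. For every $m\ge n+1$ we have $D\subset S_m\setminus Y_m$. So (B1) shows that the couplings between $D$ and $S\setminus S_{n+1}$ have total absolute value at most $(\Lambda+1)2^{-n}$.

Let $\mu$ be any Gibbs measure for $J_\Gamma$. Its conditional law on $D$, given the other spins, is thus within a factor $\exp(2(\Lambda+1)2^{-n})$ of the conditional law given $x(Y_{n+1})$ in the finite model on $S_{n+1}$. By (B2), the marginal of $\mu$ on $S_n$ is within $O(2^{-n})$ of $\nu_n^{\sigma(n)}$.

Every finite-dimensional marginal of $\mu$ is therefore the limit of the corresponding marginals of $\nu_n^{\sigma(n)}$. This proves item 1, and item 3 follows from (A1).

\paragraph{The first stage.} Take $S_2=Y_2=\{v_1,v_2\}$, with $2k+1$ leaves of weight $w_0$ at each site, and put $t=\theta_0^{2k+2}/(4k+2)$. If the edge is absent, take $J_2=0$ and $R_2=1$. If it is present, take
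\[
J_2(v_1,v_2)=\artanh t,\qquad R_2=1-t\,x_{v_1}x_{v_2}.
\]
The last function is represented by Lemma \ref{lem:mask}(b). Both laws $\nu_2^\sigma$ are uniform, and (A2) and (A3) are immediate. Since $\theta_0\ge1/(10\Lambda k)$, we have $t\ge(20\Lambda k)^{-(2k+2)}$. This gives item 4.

\paragraph{From stage $n$ to stage $n+1$.} Let $N$ be a large integer. Constants may depend on $r$, $k$ and the data of stage $n$, but not on $N$. A quantity is \emph{polynomial} if it is $N^{O(1)}$, and \emph{negligible} if it is $O(e^{-cN})$ for some $c>0$.

\emph{Step 1: the new sites.} For each $\alpha=(e,l)\in E_n\times\{1,\dots,N\}$, add a \emph{cell} consisting of two sites $a_\alpha,b_\alpha$ and a set $Y^\alpha$ of $2k$ further sites. Put
\[
z_\alpha=x_{a_\alpha}x_{b_\alpha},\qquad u_\alpha=x_{Y^\alpha},\qquad Y_{n+1}=\bigcup_\alpha Y^\alpha .
\]
Let $F$ be the union of $S_n$, $\{v_{n+1}\}$ and the cells. On $\{-1,1\}^F$ consider the weight
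\begin{equation}\label{eq:W}
W(x)=\sum_{s\in\{-1,1\}^{E_n}}R_n^s(x)\prod_{\alpha=(e,l)}\bigl(1+\beta z_\alpha u_\alpha+s_e\delta z_\alpha\bigr).
\end{equation}
It does not depend on $\sigma$.

Add to $T_n$ a group of $2k+1$ leaves of weight $w_0$ at each site of each cell. By Lemma \ref{lem:mask}(a), the two functions $1+\beta zu\pm\delta z$ of a cell are represented by functions $G^\pm$ of its leaves. Let $G_n^s$ represent $R_n^s$. Then $W$ is represented by
\[
G(\tau)=\sum_sG_n^s(\tau(T_n))\prod_{\alpha=(e,l)}G^{s_e}(\tau^\alpha),
\]
where $\tau^\alpha$ is the restriction of $\tau$ to the leaves of the cell $\alpha$.

Let $\bar G$ be a common upper bound for $G^\pm$ and the $G_n^s$. Let $\omega$ encode $s$ together with integers $\omega_0$ and $(\omega_\alpha)$ in $[0,4^N)$. Set $f(\tau,\omega)=1$ if and only if
\[
\omega_0<\lfloor4^NG_n^s(\tau(T_n))/\bar G\rfloor\quad\text{and}\quad\omega_\alpha<\lfloor4^NG^{s_e}(\tau^\alpha)/\bar G\rfloor\ \text{ for all }\alpha=(e,l).
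\]
Each threshold is read from a table with a bounded number of entries, so $f$ has a circuit of size $O(N^2)$. Rounding changes the logarithm of the number of accepted $\omega$ by $O(N4^{-N})$. Theorem \ref{teo:conceal} therefore applies with $M=N^3$ and $\epsilon=e^{-N}$. It gives an extension $(U,K)$ of polynomial size.

Put $S_{n+1}=F\cup U$. For $\sigma\in\{-1,1\}^{E_{n+1}}$, let $J_{n+1}^\sigma$ be the sum of $J_n^{\sigma'}$, of $K$, and of the couplings
\[
\sigma_e\artanh\delta\ \text{ on }\{a_\alpha,b_\alpha\},\ \alpha=(e,l),\qquad e^{-N}\ \text{ on the edges of $\sigma$ containing }v_{n+1}.
\]
Condition (B1) follows from (A3) and Theorem \ref{teo:conceal}(a). By the same item and (A2), all loads are smaller than $r$ by a margin that does not depend on $N$. The load of a site of $Y_{n+1}$ is at most $1/2$.

\emph{Step 2: the term $s=\sigma'$ dominates.} Let $\mu^\sigma$ be the Gibbs measure of $J_{n+1}^\sigma$. By Theorem \ref{teo:conceal}(b), its marginal on $F$ is, up to a uniformly negligible relative error, proportional to
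\begin{equation}\label{eq:marg}
e^{H_{J_n^{\sigma'}}(x)}\sum_sR_n^s(x)\prod_{\alpha=(e,l)}(1+\sigma_e\delta z_\alpha)\bigl(1+\beta z_\alpha u_\alpha+s_e\delta z_\alpha\bigr).
\end{equation}
Fix all spins except the $x_{a_\alpha}$ and $x_{b_\alpha}$, and average over these. The factor indexed by $\alpha$ becomes
\[
1+\sigma_e\delta\beta u_\alpha+\sigma_es_e\delta^2 .
\]
For either value of $u_\alpha$, its value at $s_e=-\sigma_e$ is at most $1-\delta^2$ times its value at $s_e=\sigma_e$. Each $s\ne\sigma'$ disagrees with $\sigma$ in at least $N$ cells, and the $R_n^s$ lie between positive constants. So the terms $s\ne\sigma'$ carry a negligible fraction of the mass of \eqref{eq:marg}, uniformly over the values of $x(Y_{n+1})$.

In the term $s=\sigma'$, the configuration $x(S_n)$ is independent of the cells and has law $\nu_n^{\sigma'}$. This proves (B2) for large $N$.

\emph{Step 3: approximate indistinguishability.} Define
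\[
\tilde\nu^\sigma\propto\mu^\sigma\prod_{\alpha=(e,l)}(1-\sigma_e\beta u_\alpha).
\]
The new factor depends only on $x(Y_{n+1})$, so the terms $s\neq\sigma'$ remain negligible. The marginal of $\tilde\nu^\sigma$ on $F$ is thus at negligible distance from a product measure. Its factors are $\nu_n^{\sigma'}$, the uniform law at $v_{n+1}$, and on each cell the law proportional to
\[
(1+\sigma_e\delta z)(1+\beta zu+\sigma_e\delta z)(1-\sigma_e\beta u).
\]
Expand this expression in terms of $1,z,u,zu$. The coefficient of $z$ is $\sigma_e(2\delta-\beta^2)=0$, and the monomials $u$ and $zu$ involve more than $k$ sites. Hence the law of a cell is $k$-indistinguishable from the uniform law. By (A1), the product measures are $k$-indistinguishable for all $\sigma$.

Under every $\tilde\nu^\sigma$, the conditional law on $U$ given $x(F)$ is $q_K$. Let $A\subset S_{n+1}$ with $|A|\le k$, and put $B=A\cap U$. By Theorem \ref{teo:conceal}(c), the marginal on $A$ is obtained, up to a negligible error, by applying a kernel independent of $\sigma$ to the marginal on $(A\cap F)\cup B^*$. This is a subset of $F$ with at most $k$ sites. Consequently, the means of $x_A$ under the various $\tilde\nu^\sigma$ differ by negligible amounts, uniformly in $|A|\le k$.

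\emph{Step 4: exact indistinguishability.} Let $\mathcal A$ be the family of subsets of $S_{n+1}$ of even size at most $k$, including the empty set. Fix a reference graph $\sigma^0$. We look for $Q^\sigma=1+\sum_{A\in\mathcal A}c_A^\sigma x_A$ such that
\begin{equation}\label{eq:gram}
\tilde\nu^\sigma(Q^\sigma x_A)=\tilde\nu^{\sigma^0}(x_A)\qquad(A\in\mathcal A).
\end{equation}
This is a linear system for $c^\sigma$. Its right-hand side is negligible by Step 3, and its matrix is the Gram matrix of $(x_A)_{A\in\mathcal A}$ in $L^2(\tilde\nu^\sigma)$.

We claim that the inverse of this matrix has polynomial norm. Let $P=\sum_{A\in\mathcal A}c_Ax_A$, and let $\partial_B$ denote differentiation of a multilinear polynomial in the variables of $B$. Flipping one spin changes $\tilde\nu^\sigma$ by a factor of at most $\kappa=3e^{2r}$. Since $\partial_BP$ is a signed average of $P$ over flips of subsets of $B$, we have $\|\partial_BP\|_2\le\kappa^{|B|/2}\|P\|_2$. Taylor's formula at $x$, evaluated at the origin, gives
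\[
c_A=\sum_{B\supset A,\ |B|\le k}(-1)^{|B\setminus A|}x_{B\setminus A}\,\partial_BP(x).
\]
Hence $|c_A|\le(|S_{n+1}|+1)^k\kappa^{k/2}\|P\|_2$, which proves the claim. So \eqref{eq:gram} has a solution, and $\sum_A|c_A^\sigma|$ is negligible.

Put $w_1=2^{-n-1}/((2k+1)|S_{n+1}|)$. Since $1/w_1$ is polynomial, Lemma \ref{lem:mask}(a) shows that, for large $N$, every $Q^\sigma$ is represented with $2k+1$ leaves of weight $w_1$ at each site of $S_{n+1}$. Let $T_{n+1}$ consist of these leaves and of $2k+1$ further leaves of weight $w_0$ at each site of $Y_{n+1}$. Then
\[
R_{n+1}^\sigma=Q^\sigma\prod_{\alpha=(e,l)}(1-\sigma_e\beta u_\alpha)
\]
is represented on $T_{n+1}$, and $\nu_{n+1}^\sigma=Q^\sigma\tilde\nu^\sigma$. These laws are even, so their odd moments vanish, and \eqref{eq:gram} gives (A1).

The choice of $w_1$ gives (A3). Outside $Y_{n+1}$ the cost tends to zero as $N\to\infty$, so (A2) follows from the margin found in Step 1. On $Y_{n+1}$, the left-hand side of (A2) is at most $\frac12+\frac12+o(1)<r$. Taking $N$ large completes the induction. \qed

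\subsection*{Proof of Theorem \ref{teo:dob}}

Put $\Delta=\sup_{i,j}|J(i,j)-J'(i,j)|$. We first prove that, for every finite $A$,
\begin{equation}\label{eq:compare}
|\E x_A-\E'x_A|\le\frac{2|A|^2}{(1-r)^3}\,\Delta .
\end{equation}
We need a bound in terms of the largest entry of $J-J'$, not its width. For this we carry the method of \citet{Dob} to second order, in the spirit of \citet{Gross}.

For continuous $f$, write $f=\bar f+x_i\partial_if$, where $\bar f$ and $\partial_if$ do not depend on $x_i$. With $\|\cdot\|$ the supremum norm and the last sum taken over ordered pairs, set
\[
N_1(f)=\sum_j\|\partial_jf\|,\qquad D_i(f)=\sum_{l\ne i}\|\partial_i\partial_lf\|,\qquad N_2(f)=\sum_{j\ne l}\|\partial_j\partial_lf\|.
\]
Let $t_i=\tanh h_i$ and $T_if=\bar f+t_i\partial_if$. Then $\E T_if=\E f$, and $T_if$ does not depend on $x_i$. We have $|\tanh'|\le1$ and $|\tanh''|\le1$. So for distinct $i,j,l$, the discrete product rule gives
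\begin{align}
\|\partial_jT_if\|&\le\|\partial_jf\|+|J(i,j)|\,\|\partial_if\|,\label{eq:first}\\
\|\partial_j\partial_lT_if\|&\le\|\partial_j\partial_lf\|+|J(i,j)|\,\|\partial_i\partial_lf\|+|J(i,l)|\,\|\partial_i\partial_jf\|\notag\\
&\qquad+|J(i,j)J(i,l)|\,\|\partial_if\|.\notag
\end{align}
Summing these inequalities, and writing $\Psi=N_2+\frac2{1-r}N_1$, we obtain
\begin{align}
N_1(f)-N_1(T_if)&\ge(1-r)\|\partial_if\|,\label{eq:N1}\\
\Psi(f)-\Psi(T_if)&\ge(1-r)\bigl(D_i(f)+\|\partial_if\|\bigr),\label{eq:Psi}
\end{align}
whenever $N_1(f)$, respectively $\Psi(f)$, is finite.

Suppose that $N_1(f)<\infty$. Choose a finite set of sites carrying at least half of $N_1(f)$, and apply $T_i$ once for each of them. Follow the vector of upper bounds produced by \eqref{eq:first}. An update at $i$ lowers its total mass by at least $1-r$ times its $i$-th entry, and this entry has not decreased before the update. So $N_1$ is multiplied by at most $(1+r)/2$. Repeating the procedure gives a sequence $f_0=f$, $f_{m+1}=T_{i_m}f_m$ with $N_1(f_m)\to0$. Hence $f_m\to\E f$ uniformly. In particular, the Gibbs measure is unique, and therefore even.

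The mean $\E[x_j(f-T_if)]$ vanishes for $j\ne i$, and it has absolute value at most $\|\partial_if\|$ for $j=i$. Telescoping along $(f_m)$ and using \eqref{eq:N1} and $\E x_j=0$, we get a case of the covariance estimate of \citet{Fol}:
\begin{equation}\label{eq:cov}
\sum_j|\E[x_jf]|\le\frac{N_1(f)}{1-r}.
\end{equation}
The same estimate holds for $\E'$.

Now let $q=\int_0^1\tanh'(h_i+s(h_i'-h_i))\,ds$, where $h_i'$ is the field for $J'$. Then $\|q\|\le1$ and $N_1(q)\le r$, and
\[
\E'f-\E'T_if=\E'\bigl[(\tanh h_i'-\tanh h_i)\partial_if\bigr]=\sum_j(J'-J)(i,j)\,\E'[x_j\,q\,\partial_if].
\]
By \eqref{eq:cov} and \eqref{eq:Psi},
\[
|\E'f-\E'T_if|\le\Delta\,\frac{D_i(f)+\|\partial_if\|}{1-r}\le\Delta\,\frac{\Psi(f)-\Psi(T_if)}{(1-r)^2}.
\]
Telescoping again gives $|\E'f-\E f|\le\Delta\Psi(f)/(1-r)^2$. Since $\Psi(x_A)\le2|A|^2/(1-r)$, this proves \eqref{eq:compare}.

To conclude, fix $i\ne j$ and put
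\[
\varphi=x_i\sum_{l\ne j}J'(i,l)x_l+x_j\sum_{l\ne i}J(j,l)x_l,\qquad f=\bigl(x_ix_j-\tanh J(i,j)\bigr)e^{-\varphi}.
\]
Averaging over $x_j$ gives $\E f=0$. Averaging over $x_i$ gives
\[
\E'f=\bigl(\tanh J'(i,j)-\tanh J(i,j)\bigr)\,\E'e^{-\varphi}.
\]
As $e^2\cosh^21<18$, we get $|J(i,j)-J'(i,j)|\le18\,|\E'f-\E f|$.

Expand $e^{-\varphi}$ in its power series. The term of order $d$ in $f$ is a combination of monomials in at most $d+2$ sites. Its coefficients have total absolute value at most $2(2r)^d/d!$. We apply \eqref{eq:compare} to the terms with $d\ge k-1$ and take the supremum over $i,j$. This yields
\[
\Delta\le36e^2\sup_{|A|\le k}|\E x_A-\E'x_A|+\frac{72\,\Delta}{(1-r)^3}\sum_{d\ge k-1}\frac{(d+2)^2(2r)^d}{d!}.
\]
By \eqref{eq:k}, the last term is at most $\Delta/2$. \qed

\subsection*{Proof of Theorem \ref{teo:chain}}

Constants in this proof depend only on $\rho$. Let $m_*>0$ solve $m_*=\tanh(\rho m_*)$, and put $\Lambda=2/m_*$. Write $F=\{1,\dots,p\}$, $n=L^7$ and $\ell=(p+1)L^2$.

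The set $U$ is a chain of blocks numbered $0,\dots,\ell$, each with $n$ sites. Two sites in the same block have coupling $\rho/n$. Two sites in consecutive blocks have coupling $L^2/n^2$. The site $j\in F$ has coupling $\lambda_j/n$ with each site of block $jL^2$, where $|\lambda_j|\le\Lambda|w_j|$ will be chosen below. The bounds on $|U|$ and on the loads hold for large $L$.

Let $\nu$ be the law of the average spin of one isolated block. Then $Z_K(x)$ is proportional to
\begin{equation}\label{eq:chain}
\sum_{m_0,\dots,m_\ell}\ \prod_{q=0}^\ell\nu(m_q)\,\exp\Bigl(L^2\sum_{q=1}^\ell m_{q-1}m_q+\sum_{j=1}^p\lambda_jx_jm_{jL^2}\Bigr).
\end{equation}
Let $I$ be the set of possible values of the average spin that lie within $L^{-2}$ of $m_*$. We first show that almost all of the mass of \eqref{eq:chain} lies on $I^{\ell+1}\cup(-I)^{\ell+1}$.

The Curie--Weiss free energy has exactly two minimizers $\pm m_*$, and they are nondegenerate. The standard bounds on binomial coefficients therefore give
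\[
\nu(|m|\notin I)\le Cn^2e^{-cnL^{-4}}=Cn^2e^{-cL^3}.
\]
Normalize \eqref{eq:chain} to a probability. Given the other blocks, $m_q$ has density at most $e^{4L^2+2\Lambda}$ with respect to $\nu$. So the event $|m_q|\notin I$ has probability at most $e^{-cL^3/2}$ for large $L$.

Suppose next that $|m_q|$ and $|m_{q+1}|$ lie in $I$, and that $m_q$ and $m_{q+1}$ have opposite signs. Flipping all blocks after $q$ multiplies the weight by at least $\exp(L^2m_*^2/2-2\Lambda L)$. This event thus has probability at most $e^{-cL^2}$. A union bound shows that \eqref{eq:chain} equals
\[
\bigl(Z_+(x)+Z_+(-x)\bigr)\bigl(1+O(e^{-c'L^2})\bigr),
\]
where $Z_+$ is the sum restricted to $I^{\ell+1}$.

On $I\times I$, the kernel $e^{L^2mm'}$ varies by a factor of at most $e^4$. Let $\chi$ and $\psi>0$ be the Perron eigenvalue and right eigenvector of the matrix $(e^{L^2mm'}\nu(m'))_{m,m'\in I}$. Then $\max\psi/\min\psi\le e^4$. The stochastic matrix
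\[
P(m,m')=\frac{e^{L^2mm'}\nu(m')\psi(m')}{\chi\,\psi(m)}
\]
has rows within a factor $e^8$ of one another. By Doeblin's theorem, $P^d(m,\cdot)$ is within $(1-e^{-8})^d$ of the invariant law $\varpi$. Neither $P$ nor $\varpi$ depends on the $\lambda_j$.

Up to a constant factor, $Z_+(x)$ is the mean of $\psi(m_\ell)^{-1}\prod_je^{\lambda_jx_jm_{jL^2}}$ for the Markov chain $P$ started from the law proportional to $\psi\nu$. Each factor has a bounded ratio of maximum to minimum, and the factors are $L^2$ steps apart. Successive conditioning gives
\[
Z_+(x)\simeq_{O(e^{-c'L^2})}\prod_j\varpi(e^{\lambda_jx_jm})\propto\exp\Bigl(\sum_jw(\lambda_j)x_j\Bigr),
\]
where $w(\lambda)=\frac12\log\bigl(\varpi(e^{\lambda m})/\varpi(e^{-\lambda m})\bigr)$. The function $w$ is odd and continuous, and $w(\lambda)\ge\lambda m_*/2$ for $\lambda\ge0$. We can therefore choose $\lambda_j$ with $w(\lambda_j)=w_j$ and $|\lambda_j|\le\Lambda|w_j|$. \qed

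\subsection*{Proof of Theorem \ref{teo:conceal}}

We recall the result on private computation that will be used.

\medskip\noindent{\bf Theorem of Ben-Or, Goldwasser and Wigderson.}
Let the inputs of a Boolean circuit with one output be distributed among $p\ge2k+1$ parties. There is a protocol, using independent fair random bits and a fixed schedule of private messages, with the following properties.
\begin{itemize}
\item Every party obtains the correct output with probability one.
\item The local computations are performed by circuits whose total size is polynomial in $p$ and in the size of the given circuit.
\item Call the inputs, the random bits and the received messages of a party its \emph{view}. For any set of at most $k$ parties, the joint law of their views depends only on their own inputs and on the output.
\end{itemize}
This is Theorem 1 of \citet{BGW}, for parties that follow the protocol; a full proof is in \citet{AL}. We use it over the smallest field of characteristic two with more than $p$ elements, so that a uniform field element is a string of fair bits.

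\medskip
Below, polynomial means $M^{O(1)}$, and constants depend only on $\rho$ and $k$. We identify the sign $1$ with the bit $1$ and the sign $-1$ with the bit $0$.

\emph{Step 1: the protocol.} Take the leaves $t\in T$ as parties. Party $t$ holds a sign $\tau_t$ and a string $\omega^t$ of the same length as $\omega$. Apply the theorem to the function $f(\tau,\bigoplus_t\omega^t)$, where $\bigoplus$ is bitwise addition modulo two.

Write the whole protocol as one circuit of polynomial size. Each wire belongs to one party, and its value is a function of that party's view. The \textsc{and} and \textsc{not} gates involve wires of a single party, and messages are \textsc{copy} gates. A \emph{run} is an assignment of bits to the wires that respects all gates. It is \emph{accepting} if the output is $1$. Runs are in bijection with the values of the inputs and the random bits. They have two properties.
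\begin{enumerate}
\item[(i)] The number of accepting runs with input $\tau$ is $\simeq_\epsilon G(\tau)$.
\item[(ii)] Let $T'\subset T$ with $|T'|\le k$. In a uniform accepting run with input $\tau$, the law of the wires of $T'$ depends only on $\tau(T')$.
\end{enumerate}
Property (i) follows from the hypothesis on $f$. For (ii), note that $T'\ne T$, so $(\omega^t)_{t\in T'}$ is independent of $\bigoplus_t\omega^t$. It therefore remains uniform after conditioning on acceptance. Given all the inputs, the law of the views of $T'$ depends only on $\tau(T')$, on $(\omega^t)_{t\in T'}$ and on the output, which is $1$.

\emph{Step 2: pair interactions.} Introduce a spin $o_t$ for each party $t$ and a spin $\xi_v$ for each wire $v$. We call these the \emph{logical spins}, and denote their number by $n$. If the wire $v$ belongs to $t$, put $\hat\xi_v=(1+o_t\xi_v)/2$. Let $\mathcal P$ be the sum of the following terms:
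\begin{itemize}
\item $(1-o_to_{t'})/2$ for each pair of parties;
\item $(1-\xi_v\xi_{v'})/2$ for each \textsc{copy} gate and $(1+\xi_v\xi_{v'})/2$ for each \textsc{not} gate, with input $v$ and output $v'$;
\item $\hat\xi_v\hat\xi_{v'}-2(\hat\xi_v+\hat\xi_{v'})\hat\xi_{v''}+3\hat\xi_{v''}$ for each \textsc{and} gate with inputs $v,v'$ and output $v''$;
\item $1-\hat\xi_v$ for one wire $v$ carrying the output.
\end{itemize}
Each term takes nonnegative integer values. Each is a constant plus a combination of products of two logical spins, because the three wires of an \textsc{and} gate share the same $o_t$. We have $\mathcal P=0$ exactly when all the $o_t$ have a common value $o$ and $\hat\xi$ is an accepting run.

Call two logical spins neighbors if they appear in the same term. A neighbor belonging to another party is either some $o_{t'}$ or the other end of a \textsc{copy} gate. This gives a third property.
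\begin{enumerate}
\item[(iii)] On $\{\mathcal P=0\}$, the logical spins of a party and all their neighbors are determined by $o$ and by the bits on the wires of that party.
\end{enumerate}

From now on, let $\tau_t$ denote the logical spin on the input wire of party $t$, so that the input of the run is $o\tau$. Give the logical spins the weight
\begin{equation}\label{eq:soft}
\exp\Bigl(-(3n+M)\mathcal P+\sum_tw_tx_{\pi(t)}\tau_t\Bigr).
\end{equation}
The mass of $\{\mathcal P>0\}$ is at most $2^ne^{2n}e^{-3n-M}\le e^{-M}$ times that of $\{\mathcal P=0\}$. Let $Q_x$ be the normalized restriction of \eqref{eq:soft} to $\{\mathcal P=0\}$.

By (i) and the evenness of $G$, the total mass of \eqref{eq:soft} is $\simeq_{O(\epsilon)}\E_xG=W(x)$. For the same reason, the law of $(o,\tau)$ under $Q_x$ is within $O(\epsilon)$ of the law in which $o$ is uniform and independent of $\tau$, and $\tau$ has law $GP_x/W(x)$. Since $G$ represents $W$, this last law has the same marginal as $P_x$ on every $T'$ with $|T'|\le k$. Hence:
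\begin{enumerate}
\item[(iv)] Under $Q_x$, the law of $(o,\tau(T'))$ is within $O(\epsilon)$ of a law depending only on $x(\pi(T'))$.
\end{enumerate}

\emph{Step 3: reducing the loads.} For signs $\xi$ and $\xi'$,
\[
\sum_{c=\pm1}e^{wc(\xi\pm\xi')}\propto\exp\bigl(\pm\tfrac12\,\xi\xi'\log\cosh2w\bigr).
\]
A coupling $\lambda$ between two logical spins can thus be replaced exactly by $O(1+|\lambda|)$ new \emph{contact spins}. Each of them is joined to the two logical spins by couplings of absolute value $w\le1/(2\Lambda)$. We make this replacement for all couplings between logical spins in \eqref{eq:soft}.

Given $x$ and the contact spins, the logical spins are now independent. Summing over one of them gives twice the hyperbolic cosine of a weighted sum of its \emph{terminals}. These are the adjacent contact spins and, for the spin $\tau_t$, the site $\pi(t)$.

Replace each logical spin by the extension of its terminals given by Theorem \ref{teo:chain}, which we call its \emph{chain}. We take a polynomial $L\ge M$ that exceeds all the numbers of terminals and satisfies $ne^{-L}\le e^{-M}$. Let $U$ consist of the contact spins and the chains, and let $K$ be the resulting potential.

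The set $U$ has polynomial size. A contact spin has load at most $1$, a site in a chain has load at most $\rho+1/M$, and a site $i\in F$ has load at most $\Lambda\cost(i)$. This proves (a). Up to a constant factor, the replacement changes the joint weight of $x$ and the contact spins by a factor between $\exp(-e^{-M})$ and $\exp(e^{-M})$. Together with Step 2, this proves (b).

It also shows that $q_K(\cdot\mid x)$ is within $O(\epsilon)$ of the law obtained in three moves. First, draw the logical spins from $Q_x$. Second, draw the contact spins independently, each given the two logical spins it joins. Third, draw the chains independently, each given its terminals.

Assign each site of a chain to the party of the logical spin it replaces. Assign each contact spin to the party of one of the two logical spins it joins. Given $B\subset U$ with $|B|\le k$, let $T'$ be the set of parties assigned to its sites, and put $B^*=\pi(T')$. Then $|B^*|\le|T'|\le|B|$.

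In the second and third moves, the law of $y(B)$ depends only on $x(B^*)$, on the logical spins of $T'$ and on their neighbors. By (iii), these spins are functions of $o$ and of the bits on the wires of $T'$. Under $Q_x$ and given $(o,\tau)$, the run is a uniform accepting run with input $o\tau$. So by (ii), the law of those bits depends only on $(o,\tau(T'))$. Property (iv) now gives (c). \qed

\end{document}
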